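# A short proof for Boschetti's lower bounds on three-dimensional bin packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In three-dimensional bin packing, rectangular items must be placed, parallel to the axes and without overlap, in as few identical bins as possible. Boschetti introduced a lower bound $L_B$ for items of fixed orientation and showed that it dominates the bounds of Martello, Pisinger and Vigo and of Fekete and Schepers. We give a short, self-contained proof of both validity and dominance. Its only geometric construction is to apply a superadditive function to the coordinates of the packed items. Validity holds for arbitrary real thresholds up to half the bin sides, and extends to Boschetti's bounds for rotatable items. For dominance, the one-dimensional subproblems must be estimated at least as well as by the continuous bound, and the thresholds on each axis must include half the bin side and all smaller item sizes. The half-side threshold is also used in the original proof, and we show that it cannot be omitted when it is not an integer.

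*Keywords:* Bin packing; Lower bound; Superadditive function

## 1. Introduction

The three-dimensional bin packing problem (3BP) asks how many identical rectangular bins are needed to hold a given list of rectangular items. It contains the one-dimensional problem (1BP) and is therefore strongly NP-hard. As in [1], we write 3BP|O|F when orientations are fixed, and 3BP|M|F when each item has its own list of permitted orientations.

Lower bounds $L_{MPV}$ and $L_{FS}$ for the 3BP|O|F were given by Martello et al. [10] and by Fekete and Schepers [7]. Boschetti [1] defined a bound $L_B$ and showed that

$$L_{MPV}\le L_{FS}\le L_B\le Z,$$

where $Z$ is the optimal value and the first inequality is due to [7]. Related two-dimensional bounds appear in Boschetti and Mingozzi [2] and Carlier et al. [3], and later three-dimensional ones in Hsu and Liao [8]. For surveys, see Clautiaux et al. [5], Iori et al. [9] and Serairi and Haouari [11].

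In [1], the three components of $L_B$ are justified by separate geometric arguments. The last is a count of covered cells, explained through pictured examples. The standard general route is the theorem of [7] that dual feasible functions, applied to the item sizes, preserve packability. Its proof uses the description of packings by interval graphs and transitive orientations [6]. A direct proof by Sharma [12, Theorem 1] rebuilds the packing recursively, one axis at a time.

We replace these arguments by a formula: the item with corner $(x,y,z)$ is moved to $(f_1(x),f_2(y),f_3(z))$, where the $f_i$ are the functions that rescale its sides. The new position does not depend on any other item, so no graph, ordering or induction is needed. One inequality verifies the new packing, and it serves for all components of $L_B$, with or without rotations.

The link between dual feasibility and superadditivity is known [4,5], and Lemma 1 below is a standard kind of verification in that theory. The pointwise comparisons used for dominance come from [1,7]. We complete them by a short form of the familiar step of rounding thresholds to item sizes (cf. [10]). This step is needed because $L_{FS}$ has real parameters whereas $L_B$ has finitely many. None of our proofs relies on a cited result.

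Section 2 fixes the notation and gives the construction. Section 3 recalls $L_{MPV}$ and $L_{FS}$. Section 4 proves Theorems 5–7 of [1], and Section 5 treats rotations, including Theorem 8 of [1].

## 2. Problem description

The bin has size $(W,H,D)$ and volume $V=WHD$. The items are indexed by $J=\{1,\dots,n\}$, each item fits in a bin, and all sizes are positive integers. We divide the lengths on each axis by the corresponding bin side. The bin is then the unit cube, and item $j$ has sizes $w_j,h_j,d_j\in(0,1]$, which are multiples of $1/W$, $1/H$, $1/D$, respectively.

### 2.1. Definitions

A function $f:[0,1]\to[0,1]$ is *superadditive* if $f(x)+f(y)\le f(x+y)$ whenever $x+y\le1$. Since $f\ge0$, it is then nondecreasing.

For a real *threshold* $s\in(0,\frac12]$, put $k=\lfloor 1/s\rfloor$ and

$$
U_s(x)=\begin{cases}0,&x<s,\\ x,&s\le x\le 1-s,\\ 1,&x>1-s,\end{cases}
\qquad
E_s(x)=\begin{cases}\lfloor x/s\rfloor/k,&x\le\frac12,\\ 1-\lfloor (1-x)/s\rfloor/k,&x>\frac12.\end{cases}
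$$

Let $\phi_s(x)=\min\{E_s(x),1/k\}$ for $x\le\frac12$, and $\phi_s(x)=E_s(x)$ for $x>\frac12$. We also set $U_0(x)=x$ and

$$u=U_{1/2}=E_{1/2}.$$

Thus $u(x)$ is $0$, $\frac12$ or $1$ according as $x$ is below, at or above $\frac12$.

The functions $U_s$, $\phi_s$ and $u$ are those of [7]. The function $E_s$ is the function $\eta$ of [1, Eq. (18)] divided by $k$; see also [3].

**Lemma 1.** *The functions $U_s$ and $E_s$ are superadditive.*

**Proof.** Let $x\le y$ and $x+y\le1$, so that $x\le\frac12$.

If $x<s$, then $U_s(x)=0$, and the inequality holds because $U_s$ is nondecreasing. Otherwise $x,y\in[s,1-s]$, and $U_s(x)+U_s(y)=x+y\le U_s(x+y)$.

Put $m(a)=\lfloor a/s\rfloor$, so that $m(a)+m(b)\le m(a+b)$. Taking $b=1-a$ shows that $m\le kE_s$ on $[0,1]$. If $y\le\frac12$, then

$$kE_s(x)+kE_s(y)=m(x)+m(y)\le m(x+y)\le kE_s(x+y).$$

If $y>\frac12$, then

$$kE_s(x+y)-kE_s(y)=m(1-y)-m(1-x-y)\ge m(x)=kE_s(x).\qquad\square$$

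### 2.2. The continuous lower bound after rescaling

The *continuous bound* of an instance is its total volume (in one dimension, its total weight), rounded up. We denote the total volume after rescaling by

$$\sigma(f_1,f_2,f_3)=\sum_{j\in J}f_1(w_j)f_2(h_j)f_3(d_j).$$

**Lemma 2.** *Let $f_1,f_2,f_3$ be superadditive. Items that fit together in a bin still do so when their sizes are changed to $(f_1(w_j),f_2(h_j),f_3(d_j))$. In particular, $\lceil\sigma(f_1,f_2,f_3)\rceil\le Z$.*

**Proof.** If item $j$ has its lowest corner at $(x_j,y_j,z_j)$, place the rescaled item at $(f_1(x_j),f_2(y_j),f_3(z_j))$. On the first axis it now ends at

$$f_1(x_j)+f_1(w_j)\le f_1(x_j+w_j).$$

The right-hand side is at most $1$, and it is at most $f_1(x_i)$ whenever $x_j+w_j\le x_i$. The same holds on the other axes. Hence every item stays in the bin, and any two items are still separated along the axis that separated them before. Adding the volumes over the bins of an optimal packing gives the last assertion. □

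## 3. Earlier lower bounds for the 3BP|O|F

### 3.1. The bound of Martello, Pisinger and Vigo

Consider a 1BP with unit capacity and weights $c_j\in(0,1]$ that are multiples of $1/C$. Let $N$ be the number of weights above $\frac12$. The one-dimensional bound of [10] is

$$L_{1BP}=\max\Big\{N,\ \max_t\Big\lceil\sum_jU_t(c_j)\Big\rceil,\ \max_t\Big\lceil\sum_j\phi_t(c_j)\Big\rceil\Big\},\tag{1}$$

where $t$ runs over the multiples of $1/C$ in $(0,\frac12]$. To recover the usual form [1, Theorem 1], put $S_2=\{j:\frac12<c_j\le1-t\}$ and $S_3=\{j:t\le c_j\le\frac12\}$. The two sums in (1) then equal

$$N+\sum_{j\in S_2\cup S_3}c_j-|S_2|\qquad\text{and}\qquad N+\frac{|S_3|-\sum_{j\in S_2}\lfloor(1-c_j)/t\rfloor}{\lfloor1/t\rfloor}.$$

Three properties can be read from (1).

- It is a valid lower bound, by Lemma 1 and $\phi_t\le E_t$.
- It is at least the continuous bound: take $t=1/C$, or use $N$ if $C=1$.
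- It is *monotone*: adding items, raising weights or replacing $C$ by a multiple cannot decrease it. Indeed, $U_t$ and $\phi_t$ are nonnegative and nondecreasing.

In three dimensions, let $J^{WH}=\{j:w_j>\frac12,\ h_j>\frac12\}$. Let $L_1^{WH}$ be the value of (1) for the weights $d_j$, $j\in J^{WH}$, with $C=D$.

Next, let $p,q\in(0,\frac12]$ be multiples of $1/W$ and $1/H$. Give item $j$ the weight $d_j$ if $w_j>1-p$ and $h_j>1-q$. Give every other item with $w_j\ge p$ and $h_j\ge q$ the weight $w_jh_jd_j$, and ignore the remaining items. Let $\hat L^{WH}(p,q)$ be the total weight, rounded up. Comparing item by item gives

$$\hat L^{WH}(p,q)\le\lceil\sigma(U_p,U_q,U_0)\rceil.\tag{2}$$

The bound $L_{MPV}$ is the largest of $L_1^{WH}$, the values $\hat L^{WH}(p,q)$, and their analogues for the other two pairs of axes.

### 3.2. The bound of Fekete and Schepers

The bound $L_{FS}$ is the largest value of $\lceil\sigma\rceil$ on the triples

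$$(u,u,U_\alpha),\qquad(U_\alpha,U_\beta,U_0),\qquad(u,u,\phi_\alpha)\tag{3}$$

and their permutations, for real $\alpha,\beta\in(0,\frac12]$.

Since $u(w_j)u(h_j)=1$ on $J^{WH}$, the first and third triples cover all the terms of $L_1^{WH}$; for the term $N$, take $(u,u,U_{1/2})$. Together with (2), this gives $L_{MPV}\le L_{FS}$.

## 4. Boschetti's lower bounds for the 3BP|O|F

Fix nonempty finite sets $P,Q,R\subset(0,\frac12]$ of thresholds for the three axes. We call them *complete* if each contains $\frac12$ and every item size below $\frac12$ on its axis.

The integer thresholds of [1] correspond to all multiples of $1/W$, $1/H$, $1/D$ in $(0,\frac12]$. These sets are complete when $W,H,D$ are even. For an odd side, $\frac12$ must be added. The proof of [1, Theorem 5] uses this value, and Section 4.3 shows that dominance can fail without it.

**Lemma 3.** *Let the threshold sets be complete, let $s\in[0,\frac12]$, and let $p$ be the least element of $P$ with $p\ge s$. Every item width $x$ satisfies*

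(i) *$U_s(x)\le U_p(x)$;*

(ii) *if $s>0$, then $\phi_s(x)\le\lambda E_p(x)+(1-\lambda)u(x)$, where $\lambda=\lfloor1/p\rfloor/\lfloor1/s\rfloor\in(0,1]$.*

*The same holds for heights and depths, with $Q$ and $R$.*

**Proof.** If $x<s$, the left-hand sides vanish. Otherwise $x\ge p$, by completeness. In (i), either $U_p(x)=1$ or both sides equal $x$.

For (ii), put $k=\lfloor1/s\rfloor$. If $x\le\frac12$, then $\phi_s(x)=1/k\le\lfloor x/p\rfloor/k=\lambda E_p(x)$. If $x>\frac12$, the right-hand side is $1-\lfloor(1-x)/p\rfloor/k$, which is at least $\phi_s(x)$ because $p\ge s$. □

### 4.1. Lower bound $L_1^{\rm new}$

Let $\ell$ be any valid lower bound for the 1BP with unit capacity. For $(p,q,r)\in P\times Q\times R$, put

$$v'_j=U_p(w_j)U_q(h_j)U_r(d_j),\qquad I=\{j:v'_j>0\}.$$

Call a side *long* if this rescaling gives it length $1$. Let $I_1$ consist of the items with three long sides. Let $I^{WH}$ consist of the items of $I$ whose long sides are exactly the width and the height, and define $I^{WD}$ and $I^{HD}$ likewise. Set

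$$
\begin{aligned}
L_1'(p,q,r)&=\ell(v'_j:j\in I),\\
L_1''(p,q,r)&=|I_1|+\ell(d_j:j\in I^{WH})+\ell(h_j:j\in I^{WD})+\ell(w_j:j\in I^{HD}).
\end{aligned}
$$

When $\ell=L_{1BP}$, these four evaluations use $C=V,D,H,W$, respectively. The bound $L_1^{\rm new}$ is the largest value of $L_1'$ and $L_1''$ on $P\times Q\times R$.

**Theorem 1.** *For any threshold sets and any valid $\ell$, we have $L_1^{\rm new}\le Z$.*

**Proof.** Rescale an optimal packing by $(U_p,U_q,U_r)$, using Lemmas 1 and 2. The volumes $v'_j$ in each bin sum to at most $1$, so $L_1'\le Z$.

Take two items from different classes among $I_1,I^{WH},I^{WD},I^{HD}$. On every axis, one of them has length $1$ and the other has positive length, so they cannot share a bin. The four classes therefore use disjoint sets of bins. On these classes $v'_j$ equals $1,d_j,h_j,w_j$, respectively. Hence each summand of $L_1''$ is at most the number of bins used by its class, and $L_1''\le Z$. □

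If the threshold sets are complete and $\ell$ is at least the continuous bound, then Lemma 3(i) and the definition of $L_1'$ give

$$\lceil\sigma(U_\alpha,U_\beta,U_\gamma)\rceil\le L_1^{\rm new}\qquad\text{for all }\alpha,\beta,\gamma\in[0,\tfrac12].\tag{4}$$

**Theorem 2.** *If the threshold sets are complete and $\ell=L_{1BP}$, then $L_{MPV}\le L_1^{\rm new}$.*

**Proof.** The terms $\hat L^{WH}(p,q)$ are covered by (2) and (4). At the thresholds $(\frac12,\frac12,r)$ with $r=\min R$, each $j\in J^{WH}$ has $v'_j=U_r(d_j)\ge d_j$, by Lemma 3(i) with $s=0$. Monotonicity of $L_{1BP}$ gives $L_1^{WH}\le L_1'(\frac12,\frac12,r)$. The other pairs of axes are symmetric. □

### 4.2. Lower bound $L_2^{\rm new}$

In our notation, the bound of [1, Theorem 6] is

$$L_2^{\rm new}=\max_{(p,q,r)\in P\times Q\times R}\lceil\sigma(E_p,E_q,E_r)\rceil.$$

**Theorem 3.** *For any threshold sets, $L_2^{\rm new}\le Z$.*

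**Proof.** By Lemma 1, Lemma 2 applies to $(E_p,E_q,E_r)$. □

### 4.3. The overall bound $L_B$

Put $L_B=\max\{L_1^{\rm new},L_2^{\rm new}\}$. We can now prove the main theorem of [1].

**Theorem 4.** *Let the threshold sets be complete, and let $\ell$ be a valid lower bound that is at least the continuous bound. Then*

$$L_{MPV}\le L_{FS}\le L_B\le Z.$$

**Proof.** The first inequality was shown in Section 3.2, and the last follows from Theorems 1 and 3. Since $u=U_{1/2}$, inequality (4) covers the first two triples in (3). For the third, Lemma 3(ii) gives $r\in R$ and $\lambda\in(0,1]$ with

$$\sigma(u,u,\phi_\alpha)\le\lambda\,\sigma(u,u,E_r)+(1-\lambda)\,\sigma(u,u,u).$$

Since $u=E_{1/2}$, both values of $\sigma$ on the right are at most the integer $L_2^{\rm new}$. The permuted triples are symmetric. □

The smallest complete sets have at most $n+1$ elements each. With them, $L_B$ takes $O(n^4)$ operations if $\ell$ is the continuous bound, and $O(n^5)$ if $\ell=L_{1BP}$ is evaluated in quadratic time as in [10].

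To see that the threshold $\frac12$ cannot be dropped, take two $2\times2\times2$ items and $3\times3\times3$ bins. Then $L_{MPV}=L_{FS}=Z=2$. The only integer threshold normalizes to $\frac13$, and $U_{1/3}(\frac23)=E_{1/3}(\frac23)=\frac23$. No side is long and the total rescaled volume is $\frac{16}{27}$, so integer thresholds alone give $L_B=1$.

## 5. Lower bounds for the 3BP|M|F

Let $O_j$ be the set of normalized size triples of item $j$ in its permitted orientations that fit in the bin. Let $v_j$ be its normalized volume, and let $Z^M$ be the optimal value.

The bound $L_1^M$ of [1] is obtained in two steps. First, give each item the coordinatewise minimum of $O_j$ as its size. Then compute the bounds of Section 4, using in $L_1'$ the weights $\max\{v_j,v'_j\}$ for $j\in I$. The second bound is

$$L_2^M=\max_{(p,q,r)\in P\times Q\times R}\Big\lceil\sum_{j\in J}\ \min_{(w,h,d)\in O_j}E_p(w)E_q(h)E_r(d)\Big\rceil.$$

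**Theorem 5.** *For any threshold sets and any valid $\ell$, we have $\max\{L_1^M,L_2^M\}\le Z^M$.*

**Proof.** Fix an optimal packing. Theorem 3, applied to the sizes as packed, gives $L_2^M\le Z^M$.

Shrinking the items to their minimum sizes leaves a packing, so Theorems 1 and 3 cover $L_1^M$ except for the modified weights. Let $j\in I$ be packed with sizes $(w,h,d)$. Then $w\ge p$, $h\ge q$ and $d\ge r$, so $U_p(w)U_q(h)U_r(d)\ge whd=v_j$. This product is also at least $v'_j$, because the three functions are nondecreasing. By Lemma 2, the modified weights in each bin sum to at most $1$. □

## 6. Conclusions

The validity of all the bounds of [1] follows from applying superadditive functions to positions as well as sizes. For complete threshold sets, the dominance results reduce to pointwise comparisons between functions of one variable.

The same construction proves the packability theorem of [7] for arbitrary dual feasible functions. Recall that $f:[0,1]\to[0,1]$ is dual feasible if $\sum_i x_i\le1$ implies $\sum_i f(x_i)\le1$ for every finite list of nonnegative numbers. Its closure $F(x)=\sup\{\sum_i f(x_i):\sum_i x_i\le x\}$ satisfies $f\le F\le1$, and it is superadditive because lists can be concatenated. It suffices to apply Lemma 2 to the closures and then shrink the items. The argument is the same in every dimension.

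## References

[1] M.A. Boschetti, New lower bounds for the three-dimensional finite bin packing problem, Discrete Appl. Math. 140 (2004) 241–258.

[2] M.A. Boschetti, A. Mingozzi, The two-dimensional finite bin packing problem. Part I: New lower bounds for the oriented case, 4OR 1 (2003) 27–42.

[3] J. Carlier, F. Clautiaux, A. Moukrim, New reduction procedures and lower bounds for the two-dimensional bin packing problem with fixed orientation, Comput. Oper. Res. 34 (2007) 2223–2250.

[4] J. Carlier, E. Néron, Computing redundant resources for the resource constrained project scheduling problem, European J. Oper. Res. 176 (2007) 1452–1463.

[5] F. Clautiaux, C. Alves, J. Valério de Carvalho, A survey of dual-feasible and superadditive functions, Ann. Oper. Res. 179 (2010) 317–342.

[6] S.P. Fekete, J. Schepers, A combinatorial characterization of higher-dimensional orthogonal packing, Math. Oper. Res. 29 (2004) 353–368.

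[7] S.P. Fekete, J. Schepers, A general framework for bounds for higher-dimensional orthogonal packing problems, Math. Methods Oper. Res. 60 (2004) 311–329.

[8] C.-H. Hsu, C.-S. Liao, New lower bounds for the three-dimensional orthogonal bin packing problem, in: Proc. Canadian Conference on Computational Geometry, Toronto, 2011.

[9] M. Iori, V.L. de Lima, S. Martello, F.K. Miyazawa, M. Monaci, Exact solution techniques for two-dimensional cutting and packing, arXiv:2004.12619, 2020.

[10] S. Martello, D. Pisinger, D. Vigo, The three-dimensional bin packing problem, Oper. Res. 48 (2000) 256–267.

[11] M. Serairi, M. Haouari, A theoretical and experimental study of fast lower bounds for the two-dimensional bin packing problem, RAIRO Oper. Res. 52 (2018) 391–414.

[12] E. Sharma, Harmonic algorithms for packing $d$-dimensional cuboids into bins, arXiv:2011.10963, 2020.
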